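# The Price of Helpful Lies in Community Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Peer Truth Serum lets well-informed agents misreport their measurements, on the grounds that their lies help the public map. We determine what these lies cost in the worst case. We assume at least three pollution levels, $M$ candidate maps of which one is correct, and agents with informed subjective priors whose belief updates favor the observed level by a relative gap $0<\gamma\le 1/2$. With truthful reports, the optimal cumulative error has order $\ln M$ in squared total variation, squared Hellinger distance and Kullback–Leibler divergence alike. With helpful lies, the three orders are $\ln M$, $(\ln M)/\gamma$ and $(\ln M)^2/\gamma$. The Peer Truth Serum attains them with suitable map updates, whereas Bayesian updating can converge to a wrong map. No scheme that pays for one message, sent after the measurement, by comparing it with a reference level achieves a better order, even if it elicits complete posteriors.

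**Index Terms**—Mechanism design, peer prediction, community sensing, online learning, minimax rates.

## 1 INTRODUCTION

A pollution map built from privately owned sensors has two roles. It tells the public how likely each pollution level is, and it sets the rewards of the sensor owners. In the Peer Truth Serum of Faltings, Li and Jurca [4], a report that matches a reference value is paid in inverse proportion to its probability on the map. An owner who knows more than the map may therefore report an underestimated level in place of the measured one. The authors call such reports *helpful* and argue that they can be worth more than the truth.

We ask how accurate a map the center can guarantee from such reports, and whether another way of paying would let it do better.

Earlier work concentrates on convergence for a single distribution. [6] introduces helpful reports for binary polls. [4] considers a map that averages the reports at one location, and leaves open what happens when informed priors differ significantly. [3] proves that the histogram converges under helpful strategies and a common informed prior. [10] studies the number of dishonest reports under a common belief, and [9] limits the influence of malicious sensors through reputation. To our knowledge, the optimal error was not known, and there was no such analysis for a model that links locations and is fed by agents with different priors.

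Suppose that one of $M$ known candidate maps is correct, that there are at least three levels, and that all priors are informed in the sense of [4]. Suppose also that each observation raises the belief in the observed level more than in any other, by a relative gap of at least $\gamma\in(0,1/2]$. We prove that the optimal worst-case error, summed over sufficiently many reports, has the following order.

| Error measure | Truthful reports | Helpful lies |
|---|---|---|
| Squared total variation | $\ln M$ | $\ln M$ |
| Squared Hellinger distance | $\ln M$ | $(\ln M)/\gamma$ |
| Kullback–Leibler divergence | $\ln M$ | $(\ln M)^2/\gamma$ |

The first measure tracks absolute errors in probability, and there the lies cost at most a constant factor. The other two are sensitive to rare levels, such as dangerous peaks, and these can be hidden by helpful lies. If no uniform gap is assumed, as in [4], the Hellinger error over $T\ge\log_2M$ reports has order $\sqrt{T\ln M}$.

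The upper bounds use the Peer Truth Serum unchanged and modify only the update of the map. The lower bounds hold for every scheme that compares one message, sent after the measurement, with a reference level. This includes scoring rules on full distributions.

Section 2 defines the setting, and Section 3 shows how Bayesian updating fails. Section 4 gives two updates that succeed, and Section 5 proves the matching lower bounds. We end with an example and an extension to imperfect models.

## 2 THE SETTING

Let $V$ be a set of $N$ pollution levels. The center knows $M\ge2$ *candidates* $\theta$, each of which assigns a strictly positive distribution $Q_\theta^l$ on $V$ to every location $l$. An unknown candidate $\theta^*$ is correct. Each round $t=1,\dots,T$ proceeds as follows.

1. The center publishes a strictly positive distribution $R^{l,t}$ for every location.
2. An agent arrives with a location $l$, a prior $Pr$ on the reference level, and a posterior $Pr_o$ for each possible observation $o$. These may be random and may depend on $\theta^*$, the map and the past. In particular, agents may select their own locations.
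3. Conditionally on all of this, the agent observes $o\sim Q^l_{\theta^*}$. It sends a message, and the center learns only $l$ and the message.

Within a round we drop the superscripts and write $Q=Q_{\theta^*}$. We assume throughout that priors satisfy the following condition from [4].

**Definition 1:** A prior is *informed* if $Pr(v)$ lies weakly between $R(v)$ and $Q(v)$ for every $v$.

**Definition 2:** An agent has *gap at least* $\gamma\ge0$ if, for all $y\ne o$,

$$\frac{Pr_o(y)}{Pr(y)}<\frac{Pr_o(o)}{Pr(o)}\qquad\text{and}\qquad \frac{Pr_o(y)}{Pr(y)}\le(1-\gamma)\frac{Pr_o(o)}{Pr(o)}.$$

For $\gamma=0$ this is the rational update property of [4]. A positive $\gamma$ is a reparametrization of the self-prediction gap of [3].

**Definition 3:** A *scheme* chooses in each round, from the past and possibly at random, the map and a payment function of the agent's message and the reference level $q\in V$. The message set is arbitrary, provided that best responses exist. The agent may send any message that maximizes its expected payment for $q\sim Pr_o$.

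In the *Peer Truth Serum*, the message is a level $s$. Up to scaling, the payment is $1/R(s)$ if $s=q$ and $0$ otherwise. The agent thus maximizes $Pr_o(s)/R(s)$.

As in [4], beliefs are subjective, and different agents need not agree. The reference is computed from other messages, and it enters the analysis only through these beliefs. Definition 3 covers scoring a reported posterior against the reference, as in peer prediction [7]. It excludes asking for the prior before the measurement [13], which [4] regards as unenforceable in community sensing. It also excludes payments based on other agents' predictions [8].

We measure the error at the reporting location by $d^2$, $H^2$ or $KL$, where

$$d=\tfrac12\sum_v|Q(v)-R(v)|,\quad H^2=\sum_v\Big(\sqrt{Q(v)}-\sqrt{R(v)}\Big)^2,\quad KL=\sum_vQ(v)\ln\frac{Q(v)}{R(v)}.$$

We use the standard inequalities $d^2\le H^2\le KL$ and $H^2\le2d$ [11]. The *total error* is the expected sum of the errors in the $T$ rounds.

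**Definition 4:** For an error measure $D$, let

$$\mathcal E_D(M,\gamma,T)=\sup_{\text{candidates}}\ \inf_{\text{schemes}}\ \sup_{\theta^*,\ \text{agents}}\ \text{total error},$$

where the agents have informed priors and gap at least $\gamma$.

## 3 BAYESIAN UPDATING OF THE MAP

The natural way to run a statistical model is to treat reports as observations. The center starts from weights $w_\theta=1/M$, publishes $R=\sum_\theta w_\theta Q_\theta$, and multiplies $w_\theta$ by $Q_\theta(s)/R(s)$ after a report $s$.

With truthful reports, the expected increase of $\ln w_{\theta^*}$ in a round equals $KL$. Since $w_{\theta^*}\le1$, all three total errors are at most $\ln M$. This is the classical mixture argument [2]. It fails for helpful lies, as a simple kind of agent shows.

**Definition 5:** For $x\ne y$ and $0\le\beta<1$, an agent has *type* $(x\to y,\beta)$ if it updates by Bayes' rule from the following sensor model. When the reference level is $x$, the sensor shows $y$ with probability $\beta$. In all other cases it shows the reference level.

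After observing $v\ne y$, this agent's posterior is the point mass $e_v$. After observing $y$, it is supported on $\{x,y\}$, with

$$Pr_y(x):Pr_y(y)=\beta\,Pr(x):Pr(y). \tag{1}$$

The agent has gap at least $1-\beta$. We call it *certain* if $\beta=0$.

**Proposition 1:** Let $0<\gamma<1/8$. There are two candidates on three levels, and informed agents with gap at least $\gamma$, for which the Peer Truth Serum with Bayesian updating converges to the wrong candidate with probability at least $1-4\gamma/(1-4\gamma)$.

*Proof:* Take one location with levels (low, $m$, $h$), and let

$$Q_0=(0.8,\ 0.15,\ 0.05),\qquad Q_1=(0.4,\ 0.2,\ 0.4).$$

Let $Q_1$ be correct and let $w$ be its weight. Each agent has the prior $(0.8-R(h),\ 0.2,\ R(h))$, which is informed because $R(h)\le0.4$ and $R(m)\le0.2$. Its type is $(m\to h,1-\gamma)$.

The agent reports low and $m$ truthfully. By (1), it reports $m$ in place of $h$ whenever $0.2(1-\gamma)>R(m)=0.15+0.05w$. In terms of the odds $X=w/(1-w)$, this says $X<B$, where $B=(1-4\gamma)/(4\gamma)>1$.

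The odds start at 1. Until they reach $B$, each report multiplies them by $1/2$ with probability $0.4$ and by $4/3$ with probability $0.6$. The product of such independent factors is a nonnegative martingale, so it reaches $B$ with probability at most $1/B$. It tends to 0 almost surely, as the factors have negative expected logarithm. □

For $\gamma=0.01$, with probability above 95%, the map ends up assigning probability $0.05$ to a high level that occurs 40% of the time. Yet every lie named a level that the map underestimated.

With two levels this cannot happen. By inequality (2) below, a lie then goes from the overestimated level to the underestimated one. It only increases the multiplier of $w_{\theta^*}$, and the bound $\ln M$ remains valid.

## 4 UPDATES THAT TOLERATE HELPFUL LIES

In this section the agents are paid by the Peer Truth Serum. Each candidate places a bet against the map, and the map is chosen so that the bets cancel.

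This principle comes from defensive forecasting [12]. Our way of computing the map and the weights follows the robust estimator of Appel and Kosoy [1], which bounds the distance from a forecast to a convex set of possible outcome distributions. Online learning through uncertain label noise is also studied in [14]. In our problem the possible distortions move with the published forecast, and the target is the undistorted distribution. The task is to find bets that no best response can spoil.

### 4.1 Bets that no lie can spoil

Write $u(v)=Q(v)/R(v)-1$, and define $u_\theta$ likewise from $Q_\theta$. A *sign vector* for $u$ is a function $\sigma:V\to[-1,1]$ that equals the sign of $u(v)$ wherever $u(v)\neq0$. Let

$$\psi(x)=\max\{-\gamma,\min\{x,\gamma\}\}.$$

Comparing distributions through such signs is classical [15], and clipping likelihood ratios is due to Huber [5].

**Proposition 2:** Suppose an informed agent with gap at least $\gamma\in[0,1)$ observes $o$ and reports $s$. Then $\sigma(s)\ge\sigma(o)$ for every sign vector of $u$, and $\psi(u(s))\ge\psi(u(o))$.

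*Proof:* Assume $s\ne o$ and let $\rho=Pr/R$. As $Pr_o(s)/R(s)\ge Pr_o(o)/R(o)$, Definition 2 gives

$$\rho(o)<\rho(s)\qquad\text{and}\qquad\rho(o)\le(1-\gamma)\rho(s). \tag{2}$$

Since the prior is informed, $\rho(v)$ lies between $1$ and $1+u(v)$. There are three cases.

- If $u(o)\ge0$, then $\rho(o)\ge1$. By (2), $u(s)>0$ and $u(s)\ge\gamma$, so both functions take their largest possible value at $s$.
- If $u(s)\le0$, then $\rho(s)\le1$. By (2), $u(o)<0$ and $u(o)\le-\gamma$, so both take their smallest possible value at $o$.
- Otherwise $u(o)<0<u(s)$, and both claims are immediate. □

### 4.2 Setting the map by a market

The center starts from $w_\theta=1/M$. At each location it chooses $R$ and bets $b_\theta:V\to\mathbb R$ such that, for some number $\lambda$,

$$\sum_\theta w_\theta b_\theta(v)=\lambda\quad\text{for all }v\in V. \tag{3}$$

After a report $s$, it uses the bets at the reporting location to update

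$$w_\theta\leftarrow w_\theta\Big(1+\tfrac18\Big[b_\theta(s)-\sum_vR(v)b_\theta(v)\Big]\Big). \tag{4}$$

By (3), the weights continue to sum to 1. For the bets used below, the square bracket is at least $-2$, so the weights stay positive.

Let $L_t=\ln(1/w_{\theta^*})$ at the start of round $t$. Let $E_t$ denote expectation given everything that precedes the observation in that round.

**Proposition 3:** Suppose that in every round the square bracket in (4) for $\theta^*$ is at least $Y_t$, where $|Y_t|\le2$ and $E_tY_t^2\le4\mu_t$ with $\mu_t=E_tY_t$. Then

$$\sum_tE[\mu_t]\le16\ln M,\qquad \sum_tE[L_t\mu_t]\le8(\ln M)^2+16\ln M.$$

*Proof:* Let $Z_t=\ln(1+Y_t/8)$. For $|x|\le1/4$ we have $\ln(1+x)\ge x-x^2$ and $|\ln(1+x)|\le4|x|/3$. Hence $E_tZ_t\ge\mu_t/16$ and $E_tZ_t^2\le\mu_t/9$. From $0\le L_{t+1}\le L_t-Z_t$ we obtain

$$E_tL_{t+1}\le L_t-\frac{\mu_t}{16},\qquad E_tL_{t+1}^2\le L_t^2-\frac{L_t\mu_t}{8}+\frac{\mu_t}{9}.$$

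Take expectations and sum over $t$, using $L_1=\ln M$. The first inequality gives the first claim. The second, combined with the first claim, gives the second. □

### 4.3 Agents without a uniform gap

**Definition 6:** The *median update* chooses $R$ to minimize $\sum_\theta w_\theta d_\theta^2$, where $d_\theta=d(Q_\theta,R)$. Its bets are $b_\theta=d_\theta\sigma_\theta$, with sign vectors $\sigma_\theta$ for $u_\theta$ chosen so that (3) holds.

**Proposition 4:** The median update is well defined. For informed agents with gap at least 0, its total error is at most $8\ln M$ in $d^2$ and at most $6\sqrt{T\ln M}$ in $H^2$.

*Proof:* The objective is convex and coercive on the real vectors with sum 1, so it has a minimizer there. The subgradients of $d_\theta^2$ are the vectors $-d_\theta\sigma_\theta$, with $\sigma_\theta$ a sign vector for $Q_\theta-R$. The optimality condition is therefore exactly (3).

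Suppose $R(v)\le0$ for some $v$. Then $d_\theta>0$ and $\sigma_\theta(v)=1$ for every $\theta$, and (3) forces $\sigma_\theta\equiv1$. Hence $Q_\theta\ge R$ everywhere, strictly at $v$. This is impossible because both sum to 1, so $R$ is strictly positive.

For the correct candidate, Proposition 2 lets us take

$$Y=d\Big(\sigma(o)-\sum_vR(v)\sigma(v)\Big).$$

Then $|Y|\le2d\le2$ and $\mu=d\sum_v(Q(v)-R(v))\sigma(v)=2d^2$, so $E_tY^2\le2\mu$. Proposition 3 gives the first bound. The second follows from $H^2\le2d$ and the Cauchy–Schwarz inequality. □

### 4.4 Agents with a known gap

With a positive gap, the clipped bet is also safe. On its own, however, it could let the map assign almost no probability to a level that the correct candidate considers likely. We therefore add a small side bet on badly underestimated levels. Lies can take away the winnings of the side bet, but its cost is covered by the clipped bet.

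**Definition 7:** For $0<\gamma\le1/2$, let

$$\varphi(x)=\psi(x)+\tfrac\gamma2(x-1)_+ .$$

The *clipped update* uses the bets $b_\theta(v)=\varphi(u_\theta(v))$ and a map $R$ for which (3) holds.

**Proposition 5:** The clipped update is well defined. For informed agents with gap at least $\gamma$, its total error is at most

$$\frac{32\ln M}{\gamma}\ \text{ in }H^2,\qquad \frac{16(\ln M)^2+96\ln M}{\gamma}\ \text{ in }KL.$$

*Proof:* *Existence.* On the strictly positive distributions, consider the differentiable convex function

$$F(R)=\sum_\theta w_\theta\sum_v\int_{R(v)}^1\varphi\Big(\frac{Q_\theta(v)}x-1\Big)\,dx.$$

Each integral is at least $-\gamma$ and tends to $+\infty$ as $R(v)\to0$. So $F$ has a minimizer, and its Lagrange condition is (3). Moreover,

$$b_\theta\ge-\gamma,\qquad \sum_vR(v)b_\theta(v)\le\gamma+\tfrac\gamma2\sum_v\big(Q_\theta(v)-2R(v)\big)_+\le\tfrac{3\gamma}2. \tag{5}$$

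The square bracket in (4) is thus at least $-5\gamma/2$.

*Growth of the correct weight.* With sums taken over $v$, put

$$G=\sum R\,u\,\psi(u)=\sum R\min\{u^2,\gamma|u|\},\qquad c=\tfrac\gamma2\sum R\,(u-1)_+.$$

Then $0\le c\le G/2$ and $G\le2\gamma d\le1$. Proposition 2 gives $\varphi(u(s))\ge\psi(u(o))$, so we may take

$$Y=\psi(u(o))-\sum R\,\psi(u)-c.$$

We have $|Y|\le2\gamma+c\le2$ and $\mu=G-c\in[G/2,G]$. Since $\psi(u)^2\le u\psi(u)$ and $u\psi(u)^2\le\gamma u\psi(u)$,

$$E_tY^2\le\sum R\,(1+u)\psi(u)^2+\mu^2\le(1+\gamma)G+\mu\le4\mu.$$

Thus Proposition 3 applies.

*Hellinger error.* Let $A=\sum R\min\{u^2,|u|\}$. Then

$$H^2=\sum R\,\big(\sqrt{1+u}-1\big)^2\le A\le G/\gamma\le2\mu/\gamma. \tag{6}$$

The first claim of Proposition 3 gives the Hellinger bound.

*Kullback–Leibler error.* Averaging (3) under $R$ and using (5) gives $\lambda\le3\gamma/2$. On the other hand, for every $v$,

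$$\lambda\ge-\gamma+w_{\theta^*}\tfrac\gamma2\,(u(v)-1)_+.$$

Hence $1+u(v)\le7/w_{\theta^*}$, and so $\ln(1+u(v))\le L_t+2$.

Now $KL=\sum R\,[(1+u)\ln(1+u)-u]$. The term in square brackets is always at most $u^2$, and for $u>1$ it is at most $u\ln(1+u)$. Therefore

$$KL\le(L_t+2)A\le2(L_t+2)\mu/\gamma.$$

The two claims of Proposition 3 give the stated bound. □

## 5 LIMITS FOR ALL SCHEMES

A center might hope to avoid these costs by asking for whole posteriors. The obstacle is that different priors and different observations can lead to the same posterior, which [3] uses to rule out exact truthfulness. We make this obstacle quantitative and show that it persists whatever map the center publishes.

### 5.1 Hiding a rare level

Let $N\ge3$. Single out two levels $m$ and $h$, and call the others low. For $0<\gamma\le1/2$, put $\epsilon=\gamma/12$ and choose $0<\delta\le\epsilon/2$. Define two distributions as follows, with the low mass spread evenly over the low levels.

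| | low levels | $m$ | $h$ |
|---|---|---|---|
| $Q_0$ | $11/12-\delta$ | $1/12$ | $\delta$ |
| $Q_1$ | $11/12-\gamma$ | $1/12+11\epsilon$ | $\epsilon$ |

**Proposition 6:** For every strictly positive $R$ there are a distribution $\pi$ and two populations of agents with gap at least $\gamma$ such that, for $i=0,1$:

1. population $i$ is informed when $Q=Q_i$;
2. when $o\sim Q_i$, the posterior of a random member of population $i$ is $\pi$ or a point mass $e_v$;
3. the law $S_i$ of the *label* that says which of these $N+1$ cases occurs does not depend on $R$, and $\sum S_1^2/S_0\le1+26\gamma^2$.

*Proof:* *Priors.* Let $p=\min\{R(h),\epsilon\}$. For both $i$, this number lies between $R(h)$ and $Q_i(h)$, and $|p-Q_i(h)|\le\epsilon$.

Starting from $Q_i$, change the probability of $h$ to $p$. Restore the total mass by moving towards $R$ those coordinates on which $R-Q_i$ has the opposite sign to $R(h)-Q_i(h)$. There is enough room, since $R-Q_i$ sums to zero. Fix one such choice for each $R$.

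This gives informed priors $P_i$ with $P_i(h)=p$ and $|P_i(m)-Q_i(m)|\le\epsilon$. Hence

$$\frac{P_0(m)}{P_1(m)}\le\frac{1+\gamma}{1+10\gamma}\le(1-\gamma)^2,$$

where the last step is equivalent to $\gamma(1-2\gamma)(7-5\gamma)\ge0$. It follows that

$$\beta:=\frac{P_0(m)}{(1-\gamma)P_1(m)}\le1-\gamma.$$

*Types.* Every member of population $i$ has prior $P_i$. In population 1, a fraction $1-\delta/\epsilon$ has type $(m\to h,1-\gamma)$. In population 0, a fraction $12(\epsilon-\delta)$ has type $(h\to m,\beta)$. All other agents are certain. Every gap is at least $\gamma$.

By (1), the first type after observing $h$ has the same posterior $\pi$ as the second type after observing $m$. Indeed, their odds of $m$ to $h$ are

$$(1-\gamma)P_1(m):p\;=\;P_0(m):\beta p.$$

*Labels.* The two laws are:

| | low point masses | $e_m$ | $e_h$ | $\pi$ |
|---|---|---|---|---|
| $S_0$ | $11/12-\delta$ | $1/12-\epsilon+\delta$ | $\delta$ | $\epsilon-\delta$ |
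| $S_1$ | $11/12-\gamma$ | $1/12+11\epsilon$ | $\delta$ | $\epsilon-\delta$ |

They differ by $\gamma-\delta$ in each of the first two columns, where $S_0$ is at least $1/2$ and $1/24$ respectively. Thus $\sum S_1^2/S_0-1=\sum(S_1-S_0)^2/S_0\le26\gamma^2$. □

In the constructions below, each candidate assigns $Q_0$ or $Q_1$ to each location, and the order of visits is fixed in advance. Each agent is drawn from the population that matches the true distribution at its location. It breaks ties by a fixed rule that depends only on the payment function and its posterior.

Under any scheme, everything the center sees is then a function of its own random choices and of independent labels. This function is the same for all candidates.

Consider two candidates that differ at just one location, where they have $Q_0$ and $Q_1$, and let $\mathbb P_0$ and $\mathbb P_1$ be the resulting laws. Let $W$ be an event determined by the center's view at a time when it has $j$ messages from that location. The likelihood ratio of the labels has second moment at most $(1+26\gamma^2)^j$, so the Cauchy–Schwarz inequality gives

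$$\mathbb P_1(W)^2\le e^{26\gamma^2j}\,\mathbb P_0(W). \tag{7}$$

In particular,

$$j\le\frac1{26\gamma^2}\quad\Longrightarrow\quad\mathbb P_0(W)+\mathbb P_1(W^c)\ge\frac15, \tag{8}$$

because $\mathbb P_0(W)\le1/5$ then implies $\mathbb P_1(W)\le\sqrt{e/5}<4/5$.

For example, take $\delta=\epsilon/2$. From $O(1/\epsilon)$ truthful reports one can decide reliably whether $h$ has probability $\epsilon$ or $\epsilon/2$. With these agents, whose gap is at least $12\epsilon$, every scheme needs $\Omega(1/\epsilon^2)$ messages to be right with probability above $9/10$ in both cases.

### 5.2 Lower bounds

Here $\kappa$ denotes positive absolute constants. The first proof uses Assouad's averaging argument [11].

**Proposition 7:** Let $N\ge3$, $0\le\gamma\le1/2$ and $T\ge\log_2M$. Then, reading $1/0$ as $\infty$,

$$\mathcal E_{d^2}\ge\kappa\ln M,\qquad \mathcal E_{H^2}\ge\kappa\min\Big\{\frac{\ln M}\gamma,\ \sqrt{T\ln M}\Big\}.$$

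The first bound holds even if the center sees the observations.

*Proof:* Take $k=\lfloor\log_2M\rfloor$ locations and the $2^k$ candidates that assign $Q_0$ or $Q_1$ to each. Choose the correct one uniformly among these, and add duplicates to reach $M$ candidates.

For the first bound, use the construction with gap $1/2$ and visit each location once. Before the visit, the center has no information about that location. As $d(Q_0,Q_1)\ge11/24$, each visit has expected error at least $(11/48)^2$.

For the second, let $n=\lfloor T/k\rfloor$ and $g=\max\{\gamma,1/(2\sqrt n)\}\le1/2$. Use the construction with gap $g$, so that $\epsilon=g/12$, and take $\delta=\epsilon/4$. Visit each location $\lceil1/(26g^2)\rceil\le n$ times.

We have $H(Q_0,Q_1)\ge\sqrt\epsilon/2$. At any visit, let $W$ be the event $H(Q_0,R)\ge\sqrt\epsilon/4$. Outside $W$, the triangle inequality gives $H(Q_1,R)\ge\sqrt\epsilon/4$. Fix the true distributions at the other locations and apply (8). The expected error of the visit is at least $\frac12\cdot\frac15\cdot\frac\epsilon{16}=g/1920$.

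The total error is therefore at least $\kappa k/g$. Since $n\ge T/(2k)$, we have $k/g\ge\min\{k/\gamma,\sqrt{kT}\}$. □

The second logarithm appears when there may be one pollution hot spot at an unknown place. The center cannot afford to warn of high pollution everywhere. At the true hot spot, the lies delay the warning for about $(\ln M)/\gamma^2$ rounds, each of which costs about $\gamma\ln M$.

**Proposition 8:** Let $N\ge3$, $0<\gamma\le1/2$ and $T\ge(M\ln M)/\gamma^2$. Then $\mathcal E_{KL}\ge\kappa(\ln M)^2/\gamma$.

*Proof:* Let $K=M-1$. If $\ln K<8$, then $M$ is bounded, and the claim follows from Proposition 7 and $KL\ge H^2$. Assume $\ln K\ge8$.

Take $K$ locations. Candidate 0 has $Q_0$ everywhere. Candidate $i\ge1$ has $Q_1$ at location $i$ and $Q_0$ elsewhere. Put

$$\tau=\epsilon K^{-1/4},\qquad\delta=\tau/4,\qquad n=\Big\lceil\frac{\ln K}{104\gamma^2}\Big\rceil.$$

Visit each location $n$ times, which takes $Kn\le T$ rounds. Let $W_{ij}$ be the event that $R(h)\ge\tau$ at the $j$-th visit to location $i$, and let $\mathbb P_i$ be the law under candidate $i$. At most $n-1$ messages from that location precede the visit, so (7) gives

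$$\mathbb P_i(W_{ij})^2\le K^{1/4}\,\mathbb P_0(W_{ij}). \tag{9}$$

Let $a_i=\frac1n\sum_j\mathbb P_0(W_{ij})$.

Suppose first that $a_i>K^{-1/4}/4$ for every $i$. On $W_{ij}$, the error under candidate 0 is at least $(\sqrt\tau-\sqrt\delta)^2=\tau/4$. Its total error is therefore at least

$$Kn\cdot\frac{K^{-1/4}}4\cdot\frac\tau4=\frac{n\epsilon\sqrt K}{16}\ge\frac{n\epsilon\ln K}{16}.$$

Otherwise $a_i\le K^{-1/4}/4$ for some $i$. By (9) and Jensen's inequality, $\frac1n\sum_j\mathbb P_i(W_{ij})\le1/2$. The divergence is the sum over $v$ of the nonnegative terms $Q\ln(Q/R)-Q+R$. Under candidate $i$ and outside $W_{ij}$, the term for $h$ alone is at least

$$\epsilon\ln\frac\epsilon\tau-\epsilon=\epsilon\Big(\frac{\ln K}4-1\Big)\ge\frac{\epsilon\ln K}8.$$

So the total error under candidate $i$ is again at least $n\epsilon(\ln K)/16$.

In both cases the total error is at least $(\ln K)^2/(20000\gamma)$. □

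### 5.3 The price of helpful lies

We can now state the main result.

**Proposition 9:** Let $N\ge3$, $M\ge2$, $0\le\gamma\le1/2$ and $T\ge\log_2M$. Up to constant factors independent of $N$, $M$, $\gamma$ and $T$,

$$\mathcal E_{d^2}\asymp\ln M,\qquad \mathcal E_{H^2}\asymp\min\Big\{\frac{\ln M}\gamma,\ \sqrt{T\ln M}\Big\}.$$

If also $\gamma>0$ and $T\ge(M\ln M)/\gamma^2$, then

$$\mathcal E_{KL}\asymp\frac{(\ln M)^2}\gamma.$$

Each order is attained by the Peer Truth Serum with either the median or the clipped update.

*Proof:* Propositions 4 and 5 give the upper bounds, and Propositions 7 and 8 the lower bounds. □

For truthful reports, the mixture argument of Section 3 and the first bound of Proposition 7 show that all three errors have order $\ln M$.

## 6 EXAMPLE

We return to the two candidates of Proposition 1, with equal weights. Bayesian updating publishes $R=(0.6,\ 0.175,\ 0.225)$. This map also minimizes the objective of the median update, with $d_0=d_1=0.2$. The correct candidate bets $0.2\cdot(-1,1,1)$, which has mean $-0.04$ under $R$. The two rules multiply its weight as follows.

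| Report | low | $m$ | $h$ |
|---|---|---|---|
| Probability if truthful | 0.4 | 0.2 | 0.4 |
| Probability with the lies | 0.4 | 0.6 | 0 |
| Bayesian multiplier | 2/3 | 8/7 | 16/9 |
| Median multiplier | 0.98 | 1.03 | 1.03 |

Bayesian updating relies on reports of $h$, which never arrive. The lies reduce its expected multiplier from $76/63$ to $20/21$, so the correct candidate loses weight on average. The median update treats $m$ and $h$ alike. Its expected multiplier is $1.01$ with or without the lies.

## 7 IMPERFECT MODELS AND MALICIOUS REPORTS

In practice no candidate is exactly right, and some agents ignore the payments. The clipped update tolerates both.

**Proposition 10:** Suppose that the true distributions $Q^l$ need not form a candidate, but that some $\theta$ satisfies $|\ln(Q_\theta^l(v)/Q^l(v))|\le\eta\le1$ for all $l$ and $v$. Suppose that at most $C$ rounds, each designated before its observation, have arbitrary reports. In the other rounds, let the agents be informed, have gap at least $\gamma\in(0,1/2]$, and best respond to the Peer Truth Serum. Then the total $H^2$ error of the clipped update is at most

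$$\frac{32(\ln M+T\eta)}\gamma+18C.$$

*Proof:* In an ordinary round, define $Y$ and $\mu$ from the true $Q$ as in Proposition 5. Neither Proposition 2, nor the moment bounds on $Y$, nor (6) requires $Q$ to be a candidate.

The function $x\mapsto\psi(e^x-1)$ is $3/2$-Lipschitz, so $|\psi(u_\theta)-\psi(u)|\le3\eta/2$. The values of $c$ for $Q_\theta$ and $Q$ differ by at most $\frac\gamma2(e^\eta-1)\le\eta/2$. The multiplier of $w_\theta$ is therefore at least

$$1+\frac{Y-7\eta/2}8\ \ge\ \Big(1+\frac Y8\Big)\Big(1-\frac{7\eta}{12}\Big)\ \ge\ \Big(1+\frac Y8\Big)e^{-\eta}.$$

In an arbitrary round, (5) bounds the multiplier below by $1-5\gamma/16\ge e^{-\gamma/2}$.

Summing as in Proposition 3, the expected sum of $\mu_t$ over ordinary rounds is at most $16(\ln M+T\eta+C\gamma/2)$. Apply (6) to these rounds and $H^2\le2$ to the others. □

This also covers models with $r$ bounded real parameters whose log-probabilities are uniformly Lipschitz in them. For such a model, a grid with $\eta=1/T$ has $\ln M=O(r\ln T)$. Without malicious reports, the total $H^2$ error is then $O(r\ln T/\gamma)$.

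## 8 CONCLUSIONS

For informed agents, helpful lies cost the center at most a constant factor in worst-case squared total variation error, provided that it updates the map appropriately. For error measures sensitive to rare levels, they cost a factor of order $1/\gamma$ or $(\ln M)/\gamma$. Among schemes that score one message against a reference level, this cost is unavoidable, because the information is already missing from the agents' posteriors. In this worst-case sense, the single value requested by the Peer Truth Serum is as useful as a full distribution, up to constant factors.

The results have limits. The lower bounds use the freedom of the subjective belief model, and we do not claim them for agents who share a correct model of each other's observations. The clipped update needs a valid lower bound on the gap. Both updates keep one weight per candidate, so efficient versions for large spatial models remain to be found.
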